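\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\begin{document}

\title{\Large\bf Optimal Constants in the Truncated Sparse Approximation Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Chen and Li proved that $\delta_{t(k+|T^c|)}<\sqrt{(t-1)/t}$, $t\ge4/3$, implies the truncated $(l_2,l_1)$ sparse approximation property of order $k$. This paper determines the best constants in that implication and extends it to low orders and to all $0<q\le1$. For $l_2$ noise, a restricted isometry constant $\delta$ of order $tk+\lceil2\delta|T^c|/(1+\delta)\rceil$ is enough, and the noise constant and the approximation constant can be made optimal simultaneously, up to rounding. For the Dantzig selector the two constants compete. We find their trade-off, asymptotically in $k$ in general and in closed form in the setting of Chen and Li. In particular, their conjecture for $t<4/3$ holds with optimal noise constants. We also remove the ambient dimension from their recovery bound, and find the exact range of validity of its matrix version.

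\section{Introduction}\label{s1}

Many tasks in imaging, communications and statistics ask for a nearly sparse vector $x\in\mathbb{R}^n$ to be estimated from measurements $b=Ax+z$. If a set $T^c$ of positions is believed to carry large entries, one may leave it unpenalized, as Wang and Yin \cite{WY} did for $q=1$, and solve
\begin{align}\label{model}
\min_x\ \|x_T\|_q^q\quad\text{subject to}\quad b-Ax\in\mathcal{B},
\end{align}
where $0<q\le1$. The usual noise sets are $\mathcal{B}^{l_p}(\eta)=\{z:\|z\|_p\le\eta\}$ and the Dantzig selector set $\mathcal{B}^{DS}(\eta)=\{z:\|A^*z\|_\infty\le\eta\}$. Throughout, $m=|T^c|$, the vector $x_{\max(k)}$ keeps the $k$ largest entries of $x$ in magnitude, and $\sigma_k(x)_q=\|x-x_{\max(k)}\|_q$.

Chen and Li \cite{CL} analyzed (\ref{model}) through a truncated form of Sun's sparse approximation property \cite{S}, which is also known as the robust null space property \cite{FR}. Let $K$ index the $k$ largest entries of $x_T$. Their main result \cite[Theorem 3.5]{CL} states that if the restricted isometry constant $\delta=\delta_{t(k+m)}$ is less than $\sqrt{(t-1)/t}$ for some $t\ge4/3$, then
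\begin{align}\label{old}
\|x_K\|_2\le\frac{2\sqrt{1+\delta}}{1-\delta^2}\|Ax\|_2+\frac{\delta}{\sqrt{(t-1)(1-\delta^2)}}\frac{\sigma_k(x_T)_1}{\sqrt k},
\end{align}
together with a similar inequality for $\|A^*Ax\|_\infty$. For $m=0$ and $t<4/3$, they conjectured that both inequalities hold, with an approximation constant less than one, when $\delta_{tk}<t/(4-t)$.

These two bounds on $\delta_{tk}$ are the sharp $l_1$ recovery thresholds of Cai and Zhang \cite{CZ} and of Zhang and Li \cite{ZL1}. Untruncated inequalities like (\ref{old}) are due to Foucart \cite{F1} and to Ranjan and Vidyasagar \cite{RV}. For $q<1$, Zhang and Li \cite{ZL2} found the sharp threshold at $t=2$, and Ge, Chen and Ng \cite{GCN} treated $1<t\le2$ and prior support information. Bandeira, Scheinberg and Vicente \cite{BSV} showed that projecting out $m$ columns costs at most $m$ in the order. In 2026, R.~Y.~Zhang \cite{Z} analyzed the LASSO through a head--tail estimate of every order, with $m=0$ and $q=1$. For $t\ge4/3$ his constants are those in (\ref{old}). For $t<4/3$ they are
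\begin{align}\label{old2}
\frac{\max\{t,\sqrt t\}\sqrt{1+\delta}}{t-(3-t)\delta}\qquad\text{and}\qquad\sqrt{\frac{\delta}{t-(3-t)\delta}}.
\end{align}

A threshold only tells us when recovery succeeds. The effect of noise is governed by the constants, which leads to the following question.

\begin{question}
What are the best order and the best constants in (\ref{old}), for general $t$ and $0<q\le1$?
\end{question}

Theorem \ref{main} answers it. For example, when $q=1$ and $(1+\delta)t\ge2$, the order $t(k+m)$ drops to $tk+\lceil2\delta m/(1+\delta)\rceil$. The noise constant drops to $1/\sqrt{1-\delta}$, which is already necessary for $k$-sparse vectors, and the other constant does not increase.

\begin{question}
What are the best constants for the Dantzig selector?
\end{question}

Here a smaller approximation constant may force a larger noise constant. Theorems \ref{DS} and \ref{DSclosed} give this trade-off.

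The paper is arranged as follows. Section \ref{s2} converts the truncated sparse approximation property into error bounds for signals and matrices. Section \ref{s3} answers the two questions and proves the conjecture. Section \ref{s4} sums up and lists what remains open.

\section{Stable Recovery under the Truncated Sparse Approximation Property}\label{s2}

In this section $0<q\le1$, $q\le r\le\infty$ and $1\le p\le\infty$. We treat both noise types together. The symbol $\nu(x)$ stands for $\|Ax\|_p$ or $\|A^*Ax\|_\infty$, and $\mathcal{B}(\eta)$ for the corresponding noise set.

\subsection{Vector Case}

\begin{definition}[\cite{CL}]
Let $k+m\le n$. The matrix $A$ has the truncated $(l_r,l_q)$-$l_p$ (respectively, $(l_r,l_q)$-Dantzig selector) sparse approximation property of order $k$ with constants $D$ and $\beta$ if
$$\|x_K\|_r^q\le D\nu(x)^q+\beta k^{q/r-1}\sigma_k(x_T)_q^q$$
for all $x$ and all $T$ with $|T^c|=m$, where $K$ indexes the $k$ largest entries of $x_T$.
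\end{definition}

The worst $T^c$ consists of the entries of ranks $k+1,\dots,k+m$. The property is therefore equivalent to
\begin{align}\label{sap}
\|x_{\max(k)}\|_r^q\le D\nu(x)^q+\beta k^{q/r-1}\sigma_{k+m}(x)_q^q\qquad\text{for all }x.
\end{align}

The $l_r$ error bound in \cite[Theorem 2.4]{CL} contains the factor $((|T|-k)/k)^{q/r}$. The standard argument of \cite{S,FR}, carried out without loss, removes it.

\begin{theorem}\label{rec}
Assume (\ref{sap}) with $\beta<1$. Let $z\in\mathcal{B}(\varepsilon)$, and let $\hat x$ solve (\ref{model}) with $\mathcal{B}(\eta)$, $\eta\ge\varepsilon$. Put
$$E=Dk^{1-q/r}(\varepsilon+\eta)^q,\qquad\sigma=\sigma_k(x_T)_q^q,\qquad a^q=\frac{E+2\beta\sigma}{(1-\beta)k}.$$
Then for every finite $\tilde r\in[q,r]$,
$$\|\hat x-x\|_{\tilde r}^{\tilde r}\le(2k+m)a^{\tilde r}+2\sigma a^{\tilde r-q}.$$
Equality occurs in a noiseless example whenever $\beta=k/(k+2j)$ for an integer $j\ge1$.
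\end{theorem}

\begin{proof}
Let $v=\hat x-x$, $a_0=k^{-1/r}\|v_{\max(k)}\|_r$ and $\tau=\sigma_{k+m}(v)_q^q$. Since $\nu(v)\le\varepsilon+\eta$, (\ref{sap}) gives $ka_0^q\le E+\beta\tau$. From $\|\hat x_T\|_q\le\|x_T\|_q$ and the $q$-triangle inequality,
$$\tau\le\|v_{T\setminus K}\|_q^q\le\|v_K\|_q^q+2\sigma\le ka_0^q+2\sigma.$$
Hence $a_0\le a$. The entries of $v-v_{\max(k)}$ are at most $a_0$ in magnitude, so
\begin{align}\label{interp}
\|v\|_{\tilde r}^{\tilde r}\le(k+m)a_0^{\tilde r}+a_0^{\tilde r-q}\tau,
\end{align}
and the bound follows.

For equality, let $\ker A$ be spanned by $\mathbf 1=(1,\dots,1)$, and let $\beta=k/(n-k-m)$. The function $\|x_{\max(k)}\|_r^q-\beta k^{q/r-1}\sigma_{k+m}(x)_q^q$ is continuous, vanishes on $\ker A$, and is Lipschitz near $\pm\mathbf 1/\sqrt n$. On the unit sphere it is thus at most a constant times $\operatorname{dist}(x,\ker A)^q$. So (\ref{sap}) holds with some $D$. Now take $n=2k+m+2j$, and let $x$ be $-1$ on $k+j$ positions of $T$ and $0$ elsewhere. The objective at $x+y\mathbf 1$ is $(k+j)(|y-1|^q+|y|^q)$, so $x+\mathbf 1$ is a minimizer. Here $\sigma=j$, $a=1$, and both sides equal $n$.
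\end{proof}

\subsection{Matrix Case}

Let $\lambda(X)$ be the decreasing vector of singular values of $X$, extended by zeros. For a linear map $\mathcal{A}$, the truncated rank sparse approximation property of \cite{CL} is (\ref{sap}) with $x=\lambda(X)$, and with $\nu$ equal to $\|\mathcal{A}(X)\|_p$ or $\|\mathcal{A}^*\mathcal{A}(X)\|_{S_\infty}$. The decoder minimizes $\sigma_m(\lambda(X))_q^q$ under the noise constraint. Theorem 2.10 of \cite{CL} is stated for all $\beta<1$, but the correct range is smaller when $m\ge1$.

\begin{theorem}\label{mrec}
Let $\mathcal{A}$ have this property with $\beta<k/(k+m)$. With the noise and $E$ as in Theorem \ref{rec}, put $\sigma=\sigma_{k+m}(\lambda(X))_q^q$ and $a^q=(E+2\beta\sigma)/(k-\beta(k+m))$. Then every minimizer $\hat X$ satisfies
$$\|\hat X-X\|_{S_{\tilde r}}^{\tilde r}\le2(k+m)a^{\tilde r}+2\sigma a^{\tilde r-q}$$
for finite $\tilde r\in[q,r]$. For $\beta=k/(k+m)$, recovery can fail even when $E=\sigma=0$.
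\end{theorem}

\begin{proof}
We use the inequality $\sum_i|\lambda_i(Y)^q-\lambda_i(Z)^q|\le\|Y-Z\|_{S_q}^q$ from \cite{YS,F2}. Let $V=\hat X-X$, and let $\Pi$ project onto the orthogonal complement of the first $m$ left singular vectors of $\hat X$. For every $Z$ we have $\lambda_{i+m}(Z)\le\lambda_i(\Pi Z)\le\lambda_i(Z)$. Therefore
\begin{align*}
\sum_{i=m+1}^{m+k}\lambda_i(X)^q+\sigma&\ge\|\Pi X+\Pi V\|_{S_q}^q\\
&\ge\sum_{i\le k}\big(\lambda_i(\Pi X)^q-\lambda_i(\Pi V)^q\big)+\sum_{i>k+m}\big(\lambda_i(\Pi V)^q-\lambda_i(\Pi X)^q\big)\\
&\ge\sum_{i=m+1}^{m+k}\lambda_i(X)^q-\sum_{i\le k}\lambda_i(V)^q+\sum_{i>k+2m}\lambda_i(V)^q-\sigma.
\end{align*}
Define $a_0$ and $\tau$ as before, now for $v=\lambda(V)$. The display gives $\tau\le(k+m)a_0^q+2\sigma$. Together with $ka_0^q\le E+\beta\tau$ this yields $a_0\le a$, and (\ref{interp}) gives the bound.

For the last claim, use square matrices of size $2(k+m)$ and let $\ker\mathcal{A}$ be spanned by the identity $I$. Singular values are Lipschitz, so the previous argument gives the property with $\beta=k/(k+m)$. Let $X$ be an orthogonal projection of rank $k+m$. Then $X$ and $X-I$ have the same measurements and the same singular values, so some minimizer differs from $X$.
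\end{proof}

\section{Optimal Constants under the Restricted Isometry Property}\label{s3}

\begin{definition}
The restricted isometry constant $\delta_s(A)$ is the least $\delta$ such that $(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2$ for all $s$-sparse $x$.
\end{definition}

In this section $0<\delta<1$, $0<q\le1$, $q\le r\le2$, and
$$c=\frac{1+\delta}{2\delta}>1.$$
For $t>1/c$, define $L(t)=\min\{1-\delta,\ 1+\delta-2\delta/t\}>0$ and
\begin{align}\label{beta}
\frac1{\beta_q(t)}=\min_{0<y\le1}\big\{(c-1)y^{q-2}+c(t-1)y^q\big\}.
\end{align}
Let $y_*$ be the minimizer. Differentiation gives
$$\beta_q(t)=\begin{cases}\dfrac{2\delta}{t-(2-t)\delta},&\text{if }q(1+\delta)(t-1)\le(2-q)(1-\delta),\\[2ex]
\dfrac{q\delta}{1-\delta}\Big(\dfrac{(2-q)(1-\delta)}{q(1+\delta)(t-1)}\Big)^{1-q/2},&\text{otherwise.}\end{cases}$$
In the first case $y_*=1$ and $\beta_q(t)=1/(ct-1)$.

As in \cite{DG,CZ}, our examples are rank-one perturbations of a multiple of the identity. By the Cauchy--Schwarz inequality,
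\begin{align}\label{ex}
A_g=\big((1+\delta)I-2\delta gg^*\big)^{1/2}\ \text{ has }\ \delta_S\le\delta\quad\text{if }\|g\|_2^2\le c,\ \|g_{\max(S)}\|_2\le1.
\end{align}
A direct sum with a wide matrix having $\delta_S\le\delta$ makes any of these examples underdetermined.

\subsection{For $l_2$ noise both constants are optimal at once}

The following is our main result.

\begin{theorem}\label{main}
Let $k\ge1$, $s\ge2$ and $m\ge0$ be integers with $t=s/k>1/c$. If $s$ is odd and $(1+\delta)t<2$, assume also that $\delta\ge1/(2k-1)$. Put
$$S=tk+\Big\lceil\frac{2\delta m}{1+\delta}\Big\rceil.$$
\begin{itemize}
\item[(1)] If $\delta_S(A)\le\delta$, then $A$ has the truncated $(l_r,l_q)$-$l_2$ sparse approximation property of order $k$ with
$$\beta=\beta_q(t),\qquad D=k^{q/r-q/2}L(t)^{-q/2}.$$
\item[(2)] If $\beta'$ and $D'$ are constants valid for all matrices with $\delta_S\le\delta$, then
$$\frac1{\beta'}\le\frac1\beta+\frac{c+1}k,\qquad D'\ge k^{q/r-q/2}L(t+1/k)^{-q/2}.$$
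Moreover, $D'\ge D$ if $t\ge1$ or $m/c$ is an integer, and $\beta'\ge\beta$ if $m/c$ and $k/(\beta y_*^q)$ are integers.
\end{itemize}
\end{theorem}

The proof needs four lemmas. Introduce the quadratic form
$$P(x)=c\|x\|_2^2-\frac{\|Ax\|_2^2}{2\delta},$$
with polar form $P(x,y)$. The condition $\delta_s(A)\le\delta$ says exactly that $0\le P(x)\le\|x\|_2^2$ for $s$-sparse $x$. We write $\circ$ for the entrywise product. The first lemma is a standard property of determinantal sampling, and it replaces the polytope lemma of \cite{CZ}.

\begin{lemma}\label{sample}
For $\pi\in[0,1]^n$ there is a random $\xi\in\{0,1\}^n$ with $\E\xi=\pi$ and $\lfloor\sum\pi_i\rfloor\le\sum\xi_i\le\lceil\sum\pi_i\rceil$, such that $\E P(\xi\circ y)\ge P(\pi\circ y)$ for every $y$ and every quadratic form $P$ that is nonnegative on $2$-sparse vectors.
\end{lemma}

\begin{proof}
After adding a dummy coordinate, we may assume that $\sum\pi_i$ is an integer. By the Schur--Horn theorem \cite{H}, some orthogonal projection $Q$ has diagonal $\pi$. The determinantal measure of $Q$ \cite{Ly} has exactly $\sum\pi_i$ points, with $\E\xi_i=Q_{ii}$ and $\E\xi_i\xi_j=Q_{ii}Q_{jj}-Q_{ij}^2$ for $i\ne j$. Since $Q^2=Q$, its covariance is $\sum_{i<j}Q_{ij}^2(e_i-e_j)(e_i-e_j)^*$. Thus
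$$\E P(\xi\circ y)-P(\pi\circ y)=\sum_{i<j}Q_{ij}^2P(y_ie_i-y_je_j)\ge0.$$
\end{proof}

The next lemma sharpens \cite[Theorem 4.2]{BSV}, where the order is $s+m$.

\begin{lemma}\label{proj}
Let $m'=\lceil m/c\rceil$ and $\delta_{s+m'}(A)\le\delta$. Let $\Pi$ project onto the orthogonal complement of the columns of $A$ indexed by $T^c$. Then the columns of $\Pi A$ indexed by $T$ form a matrix with $\delta_s\le\delta$.
\end{lemma}

\begin{proof}
The upper bound and the case $m=0$ are clear. Let $y$ be $s$-sparse and supported on $T$, and let $v$ be supported on $T^c$. Apply Lemma \ref{sample} to $y+(m/m')v$, with $\pi=1$ on $\supp y$, $\pi=m'/m$ on $T^c$, and $\pi=0$ elsewhere. The sampled vectors are $(s+m')$-sparse, so
$$P(y+v)\le\|y\|_2^2+\frac m{m'}\|v\|_2^2\le\|y\|_2^2+c\|v\|_2^2.$$
This means $\|A(y+v)\|_2^2\ge(1-\delta)\|y\|_2^2$. Minimize over $v$.
\end{proof}

We now treat high orders. The splitting of the tail follows \cite{CZ,F1}. To obtain the optimal noise constant we also use the positivity of a Gram matrix.

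\begin{lemma}\label{high}
Let $\delta_s(A)\le\delta$ and $t=s/k>1$. Let $\beta>0$ satisfy
\begin{align}\label{all}
1/\beta\le(c-1)y^{q-2}+c(t-1)y^q\qquad\text{for all }y>0.
\end{align}
If $|K|=k$, $\|x_K\|_2^2=k$ and $\alpha:=\beta\|x_{K^c}\|_q^q/k<1$, then $\|Ax\|_2^2\ge(1-\delta)k(1-\alpha)^2$.
\end{lemma}

\begin{proof}
Put $R=s-k$. If $x_{K^c}$ is $R$-sparse, the claim is immediate. Otherwise $\alpha>0$, and we choose $\tau>0$ with $\sum_{i\notin K}\min\{1,|x_i|/\tau\}=R$. Let $J=\{i\notin K:|x_i|\ge\tau\}$, $f=x_{K\cup J}$ and $w=x-f\ne0$. Write
$$F=\|f\|_2^2,\qquad W=\|w\|_2^2,\qquad V=\tau\|w\|_1=\tau^2(R-|J|).$$

\textbf{Step 1}. Reduction to a $2\times2$ matrix.

Sampling with $\pi=|w|/\tau$ gives a random $(R-|J|)$-sparse vector $u$, supported in $\supp w$, with $\E u=w$, $\|u\|_2^2=V$ and $\E P(u)\ge P(w)$. Let $C$ be the matrix of the form
$$(y_1,y_2)\mapsto\E\big[\|y_1f+y_2u\|_2^2-P(y_1f+y_2u)\big].$$
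Then $0\preceq C\preceq\diag(F,V)$. The Gram matrix of $Af$ and $Aw$, divided by $2\delta$, is
$$\Gamma=\diag\big((c-1)F,-Y\big)+C\succeq0,$$
where $Y=V-cW-\E P(u)+P(w)\le V-cW$. If $Y\le0$, then $\|Ax\|_2^2\ge2\delta(c-1)F\ge(1-\delta)k$ and we are done.

Let $Y>0$. Multiply $C$ by the least factor in $(0,1]$ that keeps the sum positive semidefinite, and call the resulting matrices $C'$ and $\Gamma'$. Then $\Gamma'$ is singular and $\Gamma'_{11}\ge(c-1)F>0$, so $\Gamma'$ has a null vector $(\zeta,1)$. Evaluating $\Gamma\succeq\Gamma'$ at $(1,1)$ gives
\begin{align}\label{h1}
\|Ax\|_2^2\ge2\delta\,\Gamma'_{11}(1-\zeta)^2\ge(1-\delta)F(1-\zeta)^2.
\end{align}
Also, $C'$ maps $(\zeta,1)$ to $(-(c-1)F\zeta,\,Y)$, and $C'\diag(F,V)^{-1}C'\preceq C'$. Evaluating this at $(\zeta,1)$ gives
$$c(c-1)F\zeta^2\le Y-\frac{Y^2}V\le(1-q)Y+\frac{q^2}4V\le\Big(1-\frac q2\Big)^2V-(1-q)cW.$$
With $\rho=(1-q/2)/c$ and $\gamma=\rho\tau$, this can be rewritten as
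\begin{align}\label{h2}
(c-1)F\zeta^2+cR\gamma^2\le\sum_i\big((2-q)\gamma|w_i|-(1-q)w_i^2\big)+c\gamma^2|J|.
\end{align}

\textbf{Step 2}. Estimate of $\zeta$.

By the weighted arithmetic--geometric mean inequality, the $i$-th summand in (\ref{h2}) is at most $\gamma^{2-q}|w_i|^q\le\alpha^{q-1}\gamma^{2-q}|w_i|^q$. Next,
$$c\rho^2\le\alpha^{q-1}\rho^{2-q}+(c-1)\alpha.$$
Indeed, if $\alpha\le\rho$, the first term on the right is at least $\rho\ge c\rho^2$. If $\alpha>\rho$, the two terms are at least $\rho^2$ and $(c-1)\rho^2$. Since $|x_i|\ge\tau$ on $J$, it follows that
$$c\gamma^2\le\alpha^{q-1}\gamma^{2-q}|x_i|^q+(c-1)\alpha x_i^2\qquad(i\in J).$$
The right side of (\ref{h2}) is therefore at most $k\alpha^q\gamma^{2-q}/\beta+(c-1)\alpha(F-k)$. By (\ref{all}) at $y=\gamma/\alpha$, the first of these terms is at most $(c-1)k\alpha^2+cR\gamma^2$. Hence
$$F\zeta^2\le\alpha F-\alpha(1-\alpha)k.$$

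\textbf{Step 3}. Conclusion.

The Cauchy--Schwarz inequality gives $(1-\zeta)^2/(1-\alpha)+\zeta^2/\alpha\ge1$. Thus $F(1-\zeta)^2\ge(1-\alpha)(F-F\zeta^2/\alpha)\ge k(1-\alpha)^2$. Now use (\ref{h1}).
\end{proof}

For low orders we also average over subsets of $K$, an idea used in \cite{CZ,ZL1}.

\begin{lemma}\label{low}
Let $\delta_s(A)\le\delta$, $s\ge2$ and $1/c<t=s/k\le2/(1+\delta)$. Assume that $s$ is even or $\delta\ge1/(2k-1)$. Suppose that $|K|=k$, $\|x_K\|_2^2=k$, $\|x_{K^c}\|_\infty\le1$ and $\alpha:=\|x_{K^c}\|_1/(cs-k)<1$. Put $M=\|Ax_K\|_2^2$ and $M_0=kL(t)$. Then
$$M\ge M_0\qquad\text{and}\qquad\langle Ax_K,Ax\rangle\ge(1-\alpha)\frac{M+M_0}2.$$
\end{lemma}

\begin{proof}
Write $f=x_K$ and $\ell_0=cs-k$. If $k\le s$, then $M\ge M_0$ is clear. If $k>s$, sampling with $\pi=s/k$ on $K$ gives $P(f)\le k^2/s$, which is the same as $M\ge M_0$.

\textbf{Step 1}. Sign vectors.

Let $v$ be supported off $K$, with $j\ge1$ nonzero entries, all equal to $\pm1$. Put $\chi=-\langle Af,Av\rangle$. We claim that
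\begin{align}\label{l1}
\chi\le\frac j{\ell_0}M_0+\max\Big\{\frac12,\frac j{\ell_0}\Big\}(M-M_0).
\end{align}
Take integers $n_1,n_2$ with $1\le n_1\le k$, $0\le n_2\le\min\{n_1,j\}$ and $n_1+n_2\le s$. Using Lemma \ref{sample} with constant marginals, restrict $f$ to $n_1$ random positions of $K$ and, independently, $v$ to $n_2$ random positions of its support. Call the results $f'$ and $v'$. Then
\begin{align*}
\Big(1-\frac{n_2^2}{n_1^2}\Big)P(f')+2\Big(1+\frac{n_2}{n_1}\Big)P(f',v')&=P(f'+v')-P\Big(\frac{n_2}{n_1}f'-v'\Big)\\
&\le\|f'\|_2^2+n_2.
\end{align*}
Take expectations, use $\E P(f')\ge(n_1/k)^2P(f)$, and multiply by $2\delta k/(n_1+n_2)$. Since $2\delta P(f)=(1+\delta)k-M$ and $2\delta P(f,v)=\chi$, we get
\begin{align}\label{l2}
(n_1-n_2)\Big(1+\delta-\frac Mk\Big)+\frac{2n_2}j\chi\le2\delta k.
\end{align}
Let $j_0=\ell_0/(2c)=(s-k/c)/2>0$. The bound on $t$ gives $j_0\ge s-k$. The parity assumption gives $j_0\le\lfloor s/2\rfloor$, because $\delta\ge1/(2k-1)$ means $k\ge c$.

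\textbf{Case 1}: $j\ge j_0$. With $n_1=s-n_2$, (\ref{l2}) is affine in $n_2$. It holds at all integers from $(s-k)_+$ to $\min\{j,\lfloor s/2\rfloor\}$, and hence at $n_2=j_0$. There it reads $\chi\le jM/\ell_0$, which implies (\ref{l1}).

\textbf{Case 2}: $j<j_0$. Take $n_2=j$ and $n_1=\min\{k,s-j\}$. This is allowed because $j<s/2\le k$. We obtain $\chi\le\psi(j)+(M-M_0)/2$, where
$$\psi(y)=\delta k-\tfrac12\big(\min\{k,s-y\}-y\big)\big(1+\delta-L(t)\big).$$
The function $\psi$ is convex, $\psi(0)=0$ and $\psi(j_0)=j_0M_0/\ell_0$. Thus $\psi(j)\le jM_0/\ell_0$, and (\ref{l1}) follows.

\textbf{Step 2}. General tails.

Let $\ell=\|x_{K^c}\|_1=\alpha\ell_0$. By Lemma \ref{sample}, $x_{K^c}$ is the mean of a random sign vector with $j\in\{\lfloor\ell\rfloor,\lceil\ell\rceil\}$ nonzero entries, where $\E j=\ell$. If $\lceil\ell\rceil\le\ell_0$, the maximum in (\ref{l1}) is at most $(1+j/\ell_0)/2$. Otherwise every $j$ that occurs is $0$ or at least $\ell_0/2$, so that $\chi\le jM/\ell_0$. In either case, averaging gives
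$$-\langle Af,Ax_{K^c}\rangle\le\alpha M_0+\frac{1+\alpha}2(M-M_0).$$
Subtracting this from $M$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1}. Removal of $T^c$.

We have $\|Ax\|_2\ge\|\Pi Ax_T\|_2$, so by Lemma \ref{proj} it suffices to prove (1) for $m=0$. Normalize $x\ne0$ by $\|x_K\|_2^2=k$. Then $\|x_{K^c}\|_\infty\le1$ and $\|x_K\|_r^q\le k^{q/r}$. Put $\alpha=\beta\|x_{K^c}\|_q^q/k$. There is nothing to prove if $\alpha\ge1$. If $\alpha<1$, then $1-\alpha\le(1-\alpha)^q$, so it is enough to show
\begin{align}\label{goal}
\|Ax\|_2\ge(1-\alpha)\sqrt{kL(t)}.
\end{align}

\textbf{Step 2}. Proof of (\ref{goal}).

If $q(1+\delta)(t-1)\ge(2-q)(1-\delta)$, the minimum in (\ref{beta}) is the minimum over all $y>0$, and Lemma \ref{high} applies.

Suppose this inequality fails but $(1+\delta)t\ge2$. Then it is an equality for some exponent $q'\in(q,1]$. We have $\beta_{q'}(t)=\beta_q(t)$ and $\|x_{K^c}\|_{q'}^{q'}\le\|x_{K^c}\|_q^q$, so Lemma \ref{high} with $q'$ gives (\ref{goal}).

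If $(1+\delta)t<2$, then $\beta=k/(cs-k)$ and $\|x_{K^c}\|_1\le\|x_{K^c}\|_q^q$. Lemma \ref{low} gives $\sqrt M\|Ax\|_2\ge(1-\alpha)\sqrt{MM_0}$, which is (\ref{goal}).

\textbf{Step 3}. Optimality of $\beta$.

Let $m'=\lceil m/c\rceil$ and $\ell=\lceil k/(\beta y_*^q)+cm'-m\rceil$. Let $x$ consist of $k$ ones and $m+\ell$ entries $y_*$. By (\ref{beta}),
$$\|x\|_2^2\ge c\big(k+(S-k)y_*^2\big)\ge c\|x_{\max(S)}\|_2^2.$$
The second inequality also holds when $S<k$, since then $y_*=1$. So $g=\sqrt c\,x/\|x\|_2$ satisfies (\ref{ex}), and $A_gx=0$. Now (\ref{sap}) forces $1/\beta'\le\ell y_*^q/k$, which gives both claims about $\beta'$.

\textbf{Step 4}. Optimality of $D$.

If $t\ge1$, take $x=\mathbf 1_K$ and $g=x/\sqrt k$. Then $\|A_gx\|_2^2=k(1-\delta)$. If $t<1$, take
$$g=\frac{\mathbf 1_{K\cup T^c}}{\sqrt S},\qquad x=\mathbf 1_K+\frac k{cS-m}\mathbf 1_{T^c}.$$
Since $k+m<cS$, (\ref{ex}) applies. Direct calculation gives $\|A_gx\|_2^2=kL(t')$, where $t'=(S-m/c)/k\in[t,t+1/k)$. In both cases $\sigma_k(x_T)_q=0$, and the claims about $D'$ follow.
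\end{proof}

\begin{remark}
For $q=1$, Lemmas \ref{proj} and \ref{high} improve (\ref{old}) for every $t>1$, with no parity assumption. The noise constant is multiplied by $\sqrt{1-\delta^2}/2$. At $t=2$ and $\delta=1/2$, it falls from about $3.27$ to $\sqrt2$, and the order falls from $2k+2m$ to $2k+\lceil2m/3\rceil$. For $t<4/3$ and $\delta<t/(4-t)$, both $L(t)^{-1/2}$ and $\beta_1(t)$ are smaller than the constants in (\ref{old2}). If $\varrho$ denotes the second of those, then $\beta_1(t)=2\varrho^2/(1+\varrho^2)$.
\end{remark}

\subsection{For the Dantzig selector the two constants compete}

For $y\ge0$ put
$$h(y)=\delta y+(y-1)_+,\qquad\omega(y)=\delta^2y^2-(y-1)_+^2=2\delta yh(y)-h(y)^2.$$
Given $\beta>0$, $\theta>0$ and $\mu\ge0$, let $\Delta$ be the supremum of $a_1^q-\beta la_3^q$ over all real $a_1\ge a_2\ge a_3\ge1$ and $l\ge0$ such that
\begin{align}\label{con}
\omega(a_1)+\mu\,\omega(a_2)+l\,\omega(a_3)+(1+\mu+l-\theta)_+\,h(a_3)^2\ge0.
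\end{align}

\begin{theorem}\label{DS}
Let $S\ge1$ be an integer, $\theta=S/k$ and $\mu=m/k$.
\begin{itemize}
\item[(1)] If $\delta_{S+1}(A)\le\delta$ and $\Delta<\infty$, then $A$ has the truncated $(l_r,l_q)$-Dantzig selector sparse approximation property of order $k$ with constants $D=k^{q/r}\Delta$ and $\beta$.
\item[(2)] Fix $q,\delta,\beta,\theta,\mu$ and any $\Delta'<\Delta$. For all large $k$ with $\theta k$ and $\mu k$ integers, the property with $D=k^{q/r}\Delta'$ fails for some $A$ with $\delta_{S+1}(A)\le\delta$.
\item[(3)] If $t:=\theta-\mu/c>1/c$, then $\Delta<\infty$ if and only if $\beta\ge\beta_q(t)$.
\end{itemize}
\end{theorem}

We first prove an auxiliary inequality.

\begin{lemma}\label{soft}
Let $\delta_N(A)\le\delta$ and $\|A^*Ax\|_\infty\le1$. Let $H$ be an index set, and let $\pi_i\in(0,1]$, for $i\in\supp x\setminus H$, satisfy $|H|+\sum\pi_i\le N$. Then
$$\sum_{i\in H}\omega(|x_i|)+\delta^2\sum_{i\in\supp x\setminus H}\frac{x_i^2}{\pi_i}\ge0.$$
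\end{lemma}

\begin{proof}
Let $v_i=\operatorname{sgn}(x_i)(|x_i|-1)_+$ on $H$ and $v_i=0$ elsewhere. With $\xi$ from Lemma \ref{sample}, let $u_i=\xi_ix_i/\pi_i$ on $\supp x\setminus H$ and $u_i=0$ elsewhere. Then $|H\cup\supp u|\le N$, and so
\begin{align*}
\|v\|_2^2=\langle v,x\rangle-\|v\|_1&\le\langle v,(I-A^*A)x\rangle=\E\langle v,(I-A^*A)(x_H+u)\rangle\\
&\le\delta\|v\|_2\big(\|x_H\|_2^2+\E\|u\|_2^2\big)^{1/2}.
\end{align*}
Thus $\|v\|_2^2\le\delta^2(\|x_H\|_2^2+\E\|u\|_2^2)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{DS}]
Let $\|A^*Ax\|_\infty\le1$, $a=\|x_{\max(k)}\|_2/\sqrt k$ and $\sigma=\sigma_{k+m}(x)_q^q$. By homogeneity, (1) follows once we show that $a^q-\beta\sigma/k\le\Delta$. The point $a_1=a_2=a_3=1$, $l=0$ satisfies (\ref{con}), so we may assume $a\ge1$.

\textbf{Step 1}. A coordinatewise inequality.

For $\gamma\ge0$ define the continuous function
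$$\varphi_\gamma(y)=\begin{cases}2\delta\gamma y,&h(y)\le\gamma,\\ \omega(y)+\gamma^2,&h(y)\ge\gamma.\end{cases}$$
We claim that for some $\gamma\in[0,h(a)]$,
\begin{align}\label{sep}
\sum_i\varphi_\gamma(|x_i|)\ge S\gamma^2,
\end{align}
after the $k$ largest magnitudes have all been replaced by $a$.

First consider $x$ itself and allow any $\gamma\ge0$. If $x$ is $S$-sparse, take $\gamma=0$ and apply Lemma \ref{soft} with $H=\supp x$. Otherwise, start with $H=\emptyset$ and decrease $\gamma$ from infinity, moving indices into $H$ one at a time as $\gamma$ reaches $h(|x_i|)$. The quantity $N_H=|H|+\delta\|x_{H^c}\|_1/\gamma$ increases from $0$ to $|\supp x|$, with jumps smaller than one. Stop when $S\le N_H\le S+1$. Lemma \ref{soft} with $\pi_i=\delta|x_i|/\gamma\le1$ gives
$$\sum_i\varphi_\gamma(|x_i|)=\sum_{i\in H}\omega(|x_i|)+\delta\gamma\|x_{H^c}\|_1+N_H\gamma^2\ge S\gamma^2.$$

Next, $\varphi_\gamma'(y)/y$ equals $2\delta\gamma/y\ge2\delta^2$ on the first branch and $2\delta^2-2(1-1/y)_+$ on the second. It is nonincreasing, so $\varphi_\gamma$ is a concave function of $y^2$. By Jensen's inequality, replacing the $k$ largest magnitudes by $a$ preserves (\ref{sep}). All magnitudes are now at most $a$. If $\gamma>h(a)$, then (\ref{sep}) says that their sum is at least $S\gamma/(2\delta)$. It therefore persists when $\gamma$ is lowered to $h(a)$. This proves the claim.

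\textbf{Step 2}. Reduction to three levels.

Let $y_0=\max\{1,(1+\gamma)/(1+\delta)\}\le a$. On $(0,y_0]$ the ratio $\varphi_\gamma(y)/y$ is positive and nondecreasing. Indeed, it is constant on the first branch, and if $\gamma<\delta$ it equals $\delta^2y+\gamma^2/y$ for $\gamma/\delta\le y\le1$. Hence $\varphi_\gamma(y)/y^q$ attains its positive maximum over $(0,a]$ at some $a_3\in[y_0,a]$. It follows that $\varphi_\gamma$ attains its maximum over $[0,a]$ at some $a_2\in[a_3,a]$.

Set $a_1=a$ and $l=\sigma/(ka_3^q)$. Then (\ref{sep}) gives
$$\varphi_\gamma(a_1)+\mu\varphi_\gamma(a_2)+l\varphi_\gamma(a_3)\ge\theta\gamma^2.$$
Since $\gamma\le h(a_3)$, all three values lie on the second branch, and (\ref{con}) follows. So $a^q-\beta\sigma/k\le\Delta$, which proves (1).

\textbf{Step 3}. Extremal matrices.

Take a point satisfying (\ref{con}) with objective larger than $\Delta'$, and put $p_j=h(a_j)$. Then
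$$a_j=\frac{1+p_j}{1+\delta},\qquad\omega(a_j)=\frac{2\delta p_j-(1-\delta)p_j^2}{1+\delta}.$$
In terms of the $p_j$, the left side of (\ref{con}) is a positive linear term plus a quadratic form. Multiply all $p_j$ by a factor slightly less than one. This makes that expression strictly positive and keeps the objective above $\Delta'$. For large $k$, both facts survive replacing $\theta$ by $\theta+1/k$ and $l$ by $\lceil lk\rceil/k$.

Let $p\in\mathbb{R}^n$ have $k$, $m$ and $\lceil lk\rceil$ entries equal to the new $p_1$, $p_2$ and $p_3$, respectively. Put
\begin{align}\label{dsex}
x=\frac{\mathbf 1+p}{1+\delta},\qquad g=\frac p{\sqrt{2\delta\langle p,x\rangle}}.
\end{align}
Then $\|g\|_2^2\le c$, and the constraint gives
$$\|p_{\max(S+1)}\|_2^2\le\|p\|_2^2-(n-S-1)_+\,p_3^2\le2\delta\langle p,x\rangle.$$
Thus $\delta_{S+1}(A_g)\le\delta$ by (\ref{ex}), while $A_g^*A_gx=\mathbf 1$. Inserting $x$ into (\ref{sap}) proves (2).

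\textbf{Step 4}. Finiteness.

If $1+\mu+l\le\theta$, then (\ref{con}) bounds $a_1$, because $\omega$ is bounded above and tends to $-\infty$. Otherwise, use $a_2\ge a_3$ and $\omega(a_3)+h(a_3)^2\le2\delta(1+\delta)a_3^2$. Dividing (\ref{con}) by $2\delta(1+\delta)a_1^2$ and writing $y=a_3/a_1$, we get
$$ly^2\ge c-1+c(t-1)y^2-O(1/a_1),$$
uniformly in $l$ and $y$. The main term on the right is at least $\min\{c-1,ct-1\}>0$. So $\beta\ge\beta_q(t)$ implies $\beta ly^q\ge1-O(1/a_1)$. The objective is then at most $O(a_1^{q-1})$, which is bounded.

If $\beta<\beta_q(t)$, choose $l$ with $1/\beta_q(t)<ly_*^q<1/\beta$, and let $a_2=a_3=y_*a_1$. The same expansion shows that (\ref{con}) holds for large $a_1$, and the objective tends to infinity.
\end{proof}

In the settings of Theorem 3.5 and Conjecture 3.11 of \cite{CL}, the extra unit in the order is unnecessary and the constant has a closed form.

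\begin{theorem}\label{DSclosed}
Let $s\ge2$ be an integer and $t=s/k$.
\begin{itemize}
\item[(1)] Let $t>1$, $\delta_{s+m}(A)\le\delta$ and $\beta\ge\delta/\sqrt{(t-1)(1-\delta^2)}$. Put
$$\kappa=\frac\delta{1+\sqrt{1-\delta^2}},\qquad\rho=\min\Big\{\frac1{\sqrt{k+m}},\frac\beta{\kappa\sqrt k}\Big\}.$$
Then $A$ has the truncated $(l_2,l_1)$-Dantzig selector sparse approximation property of order $k$ with constants $\beta$ and
$$D=\frac1{1-\delta^2}\Big(\sqrt k+\frac\delta2\Big(\rho(k+m)+\frac1\rho\Big)\Big).$$
For this $\beta$, the value of $D$ is the least possible if $j=(\rho^{-2}-k-m)/(1-\kappa^2)$ is an integer, in particular if $\beta\ge\kappa\sqrt{k/(k+m)}$. It is always within $\beta/\sqrt{k(1-\delta^2)}$ of the least possible value.
\item[(2)] Let $m=0$, and let $A,s,t,\delta$ be as in Lemma \ref{low}. Then $A$ has the $(l_r,l_q)$-Dantzig selector sparse approximation property of order $k$ with $\beta=\beta_q(t)$ and $D=k^{q/r}L(t)^{-q}$. No smaller $D$ is valid for all such $A$, whatever the value of $\beta$.
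\end{itemize}
\end{theorem}

\begin{proof}
(1) Let $\|A^*Ax\|_\infty\le1$, $d=1/(1-\delta^2)$, $R=s-k$, $X=\|x_K\|_2$ and $\sigma=\sigma_k(x_T)_1$. We may assume $X\ge d\sqrt k$. For $y\ge1$ we have $\omega(y)=\delta^2d-(y-d)^2/d$. Since $\delta\kappa=1-\sqrt{1-\delta^2}$, we also have $\omega(y)\le\min\{\delta^2d,\,2\delta\kappa y\}$ for all $y\ge0$.

Split $x_{T\setminus K}=x_J+w$ at the level $\tau$, as in Lemma \ref{high}, and note that $\tau\le\sigma/R$. If this tail is $R$-sparse, let $J$ be its support and put $w=0$, $\tau=0$. Apply Lemma \ref{soft} with $H=K\cup T^c\cup J$ and $\pi_i=|w_i|/\tau$. As $\omega=\varphi_0$ is concave in $y^2$, we obtain
\begin{align*}
(X-d\sqrt k)^2&\le\delta^2d^2(k+m)+d\big(2\delta\kappa\|x_J\|_1+\delta^2\tau\|w\|_1\big)\\
&\le\delta^2d^2(k+m)+\max\{2d\delta\kappa\sigma,\ \beta^2\sigma^2/k\}.
\end{align*}
If the first term in the maximum is the larger, the arithmetic--geometric mean inequality bounds the square root of the right side by
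$$\frac{\delta d}2\Big(\rho(k+m)+\frac1\rho\Big)+\rho\kappa\sigma.$$
Otherwise the square root is at most $\delta d\sqrt{k+m}+\beta\sigma/\sqrt k$. Either way, $X\le D+\beta\sigma/\sqrt k$.

For optimality, let $x$ have $k$ entries $d(1+\delta/(\rho\sqrt k))$, $m$ entries $d$, and $\lceil j\rceil$ entries $d(1-\delta\kappa)=\sqrt d$. With $p=(1+\delta)x-\mathbf 1$,
$$2\delta\langle p,x\rangle-\|p\|_2^2=\sum_i\omega(x_i)=\delta^2d(1-\kappa^2)(\lceil j\rceil-j)\ge0.$$
So the vector $g$ in (\ref{dsex}) has $\|g\|_2\le1$, and $A_g^*A_gx=\mathbf 1$. Using $\kappa\sqrt{1-\delta^2}=\delta(1-\kappa^2)/2$, we find
$$X-\frac{\beta\sigma}{\sqrt k}=D-\beta\sqrt{d/k}\,(\lceil j\rceil-j),$$
which proves both optimality claims.

(2) Normalize $x$ and define $\alpha$ as in Step 1 of the proof of Theorem \ref{main}. If $\alpha<1$, Lemma \ref{low} gives
$$(1-\alpha)kL(t)\le\langle x_K,A^*Ax\rangle\le k\|A^*Ax\|_\infty,$$
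and the property follows as in that step. For optimality take $x=\mathbf 1_K$ and $g=x/\sqrt{\min\{k,s\}}$, so that $A_g^*A_gx=L(t)x$.
\end{proof}

\begin{remark}
Fix $\delta$, let $m=0$, and take $\beta$ as in (\ref{old}). The optimal $D$ then grows like $\sqrt{tk}$. So the constant $2\sqrt{2(k+m)}/(1-\delta^2)$ printed in \cite[Theorem 3.5]{CL} cannot hold for large $t$. The proof given there supports $2\sqrt{t(k+m)}/(1-\delta^2)$, which is larger than our $D$.
\end{remark}

We can now settle \cite[Conjecture 3.11]{CL}. Its bound is printed as $(4-t)/t$, but Section 4 of that paper shows that $t/(4-t)$ is meant. The order must be at least two, since a matrix with identical unit columns has $\delta_1=0$.

\begin{theorem}\label{conj}
Let $t<4/3$, let $tk\ge2$ be an integer, and suppose $\delta_{tk}(A)<t/(4-t)$. Choose $\delta>0$ with $\delta_{tk}(A)\le\delta<t/(4-t)$, and with $\delta\ge1/(2k-1)$ if $tk$ is odd. Then $\beta=2\delta/(t-(2-t)\delta)<1$, and for all $x$,
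$$\|x_{\max(k)}\|_2\le\min\Big\{\frac{\|Ax\|_2}{\sqrt{L(t)}},\ \frac{\sqrt k\,\|A^*Ax\|_\infty}{L(t)}\Big\}+\beta\frac{\sigma_k(x)_1}{\sqrt k}.$$
\end{theorem}

\begin{proof}
Such a $\delta$ exists because $t/(4-t)>1/(2k-1)$ when $tk\ge3$. We have $ct>2$ and $(1+\delta)t<4t/(4-t)<2$. Apply Theorems \ref{main}(1) and \ref{DSclosed}(2) with $q=1$, $r=2$ and $m=0$.
\end{proof}

The existence of some constants in this range is close to what the estimates of \cite{ZL1,Z} provide. The contribution of Theorem \ref{conj} lies in their values.

\begin{remark}
All four theorems of this section, including their optimality statements, hold for matrices, with $\delta_s$ defined by rank. Following \cite{OMFH}, write $X=U\diag(\lambda(X))V^*$ and put $Ay=\mathcal{A}(U\diag(y)V^*)$. Then $\delta_s(A)\le\delta_s(\mathcal{A})$, $A\lambda(X)=\mathcal{A}(X)$ and $\|A^*A\lambda(X)\|_\infty\le\|\mathcal{A}^*\mathcal{A}(X)\|_{S_\infty}$, so the inequalities transfer. For the examples, take $X=\diag(x)$ and
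$$\mathcal{A}^*\mathcal{A}(Z)=(1+\delta)Z-2\delta\langle\diag(g),Z\rangle\diag(g).$$
Von Neumann's trace inequality gives $|\langle\diag(g),Z\rangle|\le\|g_{\max(S)}\|_2\|Z\|_{S_2}$ whenever $Z$ has rank at most $S$, so (\ref{ex}) carries over.
\end{remark}

\section{Conclusions and Discussion}\label{s4}

We have determined how strong a truncated sparse approximation property follows from a restricted isometry constant. For $l_2$ noise, each unpenalized position costs $2\delta/(1+\delta)$ in the order, and the two constants can be optimized together (Theorem \ref{main}). For the Dantzig selector, their trade-off is given by an extremal problem in four real variables (Theorem \ref{DS}), with closed forms in the cases considered by Chen and Li (Theorems \ref{DSclosed} and \ref{conj}). Theorems \ref{rec} and \ref{mrec} turn these constants into error bounds that do not depend on the ambient dimension.

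Some questions remain. The optimality of $\beta$ is exact only under an integrality condition, and Theorem \ref{DS} is sharp only as $k\to\infty$. We have not determined the best constants for odd $s$ with $(1+\delta)t<2$ and $\delta<1/(2k-1)$, nor for $r>2$.

\begin{thebibliography}{99}\small
\bibitem{BSV} A. S. Bandeira, K. Scheinberg and L. N. Vicente, On partial sparse recovery, arXiv:1304.2809.
\bibitem{CZ} T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014).
\bibitem{CL} W. Chen and P. Li, Truncated sparse approximation property and truncated $q$-norm minimization, arXiv:1806.10788.
\bibitem{DG} M. E. Davies and R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inform. Theory 55 (2009).
\bibitem{F1} S. Foucart, Flavors of compressive sensing, in Approximation Theory XV, Springer, 2017.
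\bibitem{F2} S. Foucart, Concave Mirsky inequality and low-rank recovery, SIAM J. Matrix Anal. Appl. 39 (2018).
\bibitem{FR} S. Foucart and H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.
\bibitem{GCN} H. Ge, W. Chen and M. K. Ng, New RIP bounds for recovery of sparse signals with partial support information via weighted $\ell_p$-minimization, IEEE Trans. Inform. Theory 66 (2020).
\bibitem{H} A. Horn, Doubly stochastic matrices and the diagonal of a rotation matrix, Amer. J. Math. 76 (1954).
\bibitem{Ly} R. Lyons, Determinantal probability measures, Publ. Math. Inst. Hautes \'Etudes Sci. 98 (2003).
\bibitem{OMFH} S. Oymak, K. Mohan, M. Fazel and B. Hassibi, A simplified approach to recovery conditions for low rank matrices, arXiv:1103.1178.
\bibitem{RV} S. Ranjan and M. Vidyasagar, Tight performance bounds for compressed sensing with conventional and group sparsity, arXiv:1606.05889.
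\bibitem{S} Q. Sun, Sparse approximation property and stable recovery of sparse signals from noisy measurements, IEEE Trans. Signal Process. 59 (2011).
\bibitem{WY} Y. Wang and W. Yin, Sparse signal reconstruction via iterative support detection, SIAM J. Imaging Sci. 3 (2010).
\bibitem{YS} M.-C. Yue and A. M.-C. So, A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery, Appl. Comput. Harmon. Anal. 40 (2016).
\bibitem{ZL1} R. Zhang and S. Li, A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$, IEEE Trans. Inform. Theory 64 (2018).
\bibitem{ZL2} R. Zhang and S. Li, Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization, Appl. Comput. Harmon. Anal. 47 (2019).
\bibitem{Z} R. Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018.
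\end{thebibliography}
\end{document}
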